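# On sharp parameter conditions for the multi-inertial forward-backward-forward algorithm

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Inkrong and Cholamjiak proved that their self-adaptive multi-inertial forward-backward-forward algorithm converges weakly when the inertial parameters and the step size increments are both summable. We weaken these hypotheses for the same iteration. For monotone inclusions with a Lipschitz forward operator and summable increments, we replace the first one by an explicit inequality for the upper limits of the absolute values of the inertial parameters. It covers any number of inertial terms and is best possible in terms of these upper limits. For minimizing a convex quadratic plus a convex function, we also replace the second one: square-summable increments, or increments of order $o(n^{-1/2})$, suffice. Among nonincreasing increments, the order $o(n^{-1/2})$ is necessary for convergence on all such problems in Hilbert spaces.

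*Key words and phrases.* Inclusion problem, Forward-backward-forward algorithm, Multi-step inertia, Self-adaptive step size, Weak convergence.

## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, and $\mathcal G:\mathcal H\to2^{\mathcal H}$ is maximally monotone. We study the inclusion
$$0\in\mathcal Fu^*+\mathcal Gu^*,\tag{1.1}$$
whose solution set $\Omega$ is assumed nonempty.

The choice $\mathcal F=\nabla f$, $\mathcal G=\partial g$, with $f$ convex and smooth and $g$ proper, convex and lower semicontinuous, gives the problem
$$\min_{u\in\mathcal H}\{f(u)+g(u)\}.\tag{1.2}$$
We call (1.2) *quadratic* if $f(u)=\frac12\langle\mathcal Qu,u\rangle-\langle c,u\rangle$, where $c\in\mathcal H$ and $\mathcal Q$ is bounded, self-adjoint and positive semidefinite. No further restriction is placed on $g$. This class contains all least squares problems with a convex regularizer, including the deblurring model of [9].

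Tseng's forward-backward-forward algorithm [16] solves (1.1) with one resolvent and two evaluations of $\mathcal F$ per iteration. Inertial versions, in the spirit of Alvarez and Attouch [1], apply this step at $u_n+\theta_n(u_n-u_{n-1})$. Boţ, Sedlmayer and Vuong [4] proved weak convergence for nonnegative, nondecreasing $\theta_n\to\theta$ under a condition which, without relaxation, reads
$$\theta+\theta^2<\frac{1-\mu}{1+\mu}(1-\theta)^2.\tag{1.3}$$
Here $\mu\in(0,1)$ is the parameter of the step size rule. Maulén, Roldán and Vega [11] refined such one-step conditions in the framework of nonlinear forward-backward splitting. Schemes with several inertial terms were analysed in [6, 7].

Inkrong and Cholamjiak [9] combined $b$ inertial terms, with coefficients $\theta_{k,n}\ge0$, and the rule of Liu and Yang [10], in which the step size grows by at most $\beta_n$ at iteration $n$. Their Theorem 3.1 gives weak convergence if
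$$\sum_n\theta_{k,n}<\infty\quad(1\le k\le b),\qquad\sum_n\beta_n<\infty.\tag{1.4}$$
Under (1.4) the inertia disappears, and the total increase of the step size is bounded in advance. Summable growth is still used in recent work such as [5]. The nonmonotone step sizes of [13, 14] belong to other iterations and other rules.

Motivated by these results, we ask what can replace (1.4). Let the $\theta_{k,n}$ be real and bounded, and put $\bar\theta_k=\limsup_n|\theta_{k,n}|$ and $\bar\Theta=\sum_k\bar\theta_k$. Our conditions are
$$\sum_{k=1}^b(2k-1)\bar\theta_k+\bar\Theta^2<\frac{1-\mu^2}{1+\mu^2}(1-\bar\Theta)^2,\tag{A}$$
$$\lim_{m\to\infty}\ \sup_{l\ge1}\ \frac1{\sqrt l}\sum_{n=m}^{m+l-1}\beta_n=0.\tag{B}$$
We prove weak convergence for (1.1) under (A) and $\sum\beta_n<\infty$, and for quadratic problems (1.2) under (A) and (B). No larger set of bounds $\bar\theta_k$ is admissible in the first result. For nonincreasing $\{\beta_n\}$, condition (B) cannot be weakened in the second.

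Section 2 collects known tools. Section 3 proves the convergence theorems, and Section 4 constructs the examples that show their sharpness.

## 2. PRELIMINARIES

Write $T=\mathcal F+\mathcal G$ and $J_{\tau T}=(I+\tau T)^{-1}$ for $\tau>0$.

**Lemma 2.1.** [3] *The operator $T$ is maximally monotone, its graph is sequentially weak-strong closed, and $J_{\tau T}$ is nonexpansive. If $y'=J_{\tau T}y$, then $p'=(y-y')/\tau\in Ty'$, and $\|p'\|\le\|p\|$ for every $p\in Ty$.*

**Lemma 2.2.** [3] *If nonnegative sequences satisfy $a_{n+1}\le a_n-b_n+c_n$ and $\sum c_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

**Lemma 2.3.** [12] *If $\{\|u_n-x^*\|\}$ converges for all $x^*\in\Omega$ and all weak cluster points of $\{u_n\}$ lie in $\Omega$, then $\{u_n\}$ has a weak limit in $\Omega$.*

The next estimates are due to Güler [8]. We include the short proof.

**Lemma 2.4.** *Let $T=\partial\varphi$, $y_{i+1}=J_{\tau_iT}y_i$ and $p_{i+1}=(y_i-y_{i+1})/\tau_i$ for $0\le i<l$, and let $S=\sum_{i<l}\tau_i$. Then*

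(i) $\|y_i-y_{i+1}\|^2\le\tau_i(\varphi(y_i)-\varphi(y_{i+1}))$;

(ii) $\|p_l\|\le\|p\|+\|y_0-y\|/S$ *whenever* $p\in Ty$.

*Proof.* The subgradient inequality at $y_{i+1}$ gives (i), and also
$$2\tau_i(\varphi(y_{i+1})-\varphi(y))+\tau_i^2\|p_{i+1}\|^2\le\|y_i-y\|^2-\|y_{i+1}-y\|^2.$$
Since $\|p_i\|$ is nonincreasing, (i) implies $\varphi(y_{i+1})\ge\varphi(y_l)+\|p_l\|^2\sum_{i<j<l}\tau_j$. Summation yields
$$S^2\|p_l\|^2\le\|y_0-y\|^2-\|y_l-y\|^2+2S(\varphi(y)-\varphi(y_l))\le\|y_0-y\|^2+S^2\|p\|^2,$$
because $\varphi(y)-\varphi(y_l)\le\|p\|\|y_l-y\|$. □

## 3. ALGORITHM AND CONVERGENCE RESULTS

Our first lemma will control the iterations at which the step size is too large.

**Lemma 3.5.** *Let $A$ be bounded, self-adjoint and positive semidefinite, and let $s\ge1$. If $d,\zeta,\pi\in\mathcal H$ satisfy $\|Ad\|\le s\|d\|$ and $\langle d-A\zeta-\pi,\zeta-d\rangle\ge0$, then*
$$\|d\|\le\sqrt{1+s^2}\,\|\zeta\|+2\|\pi\|.$$

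*Proof.* Put $\gamma=(1+s^2)/2\ge1$ and $\chi(\lambda)=(1+\lambda)^2/(\lambda+\gamma)$. Then $\chi(s)=2$, and
$$\frac{\chi'(\lambda)}\lambda=\Big(1+\frac1\lambda\Big)\Big(\frac1{\lambda+\gamma}+\frac{\gamma-1}{(\lambda+\gamma)^2}\Big)$$
is positive and decreasing on $(0,\infty)$. So $\chi$ is an increasing concave function of $\lambda^2$. The spectral theorem and Jensen's inequality give $\langle\chi(A)d,d\rangle\le2\|d\|^2$. Hence
$$\langle(I+A)d,\zeta\rangle\le\langle(A+\gamma I)\zeta,\zeta\rangle+\tfrac14\langle\chi(A)d,d\rangle\le\langle A\zeta,\zeta\rangle+\gamma\|\zeta\|^2+\tfrac12\|d\|^2.$$
By hypothesis, $\|d\|^2\le\langle(I+A)d,\zeta\rangle-\langle A\zeta,\zeta\rangle+\|\pi\|(\|\zeta\|+\|d\|)$. Combining the two inequalities, we get
$$(\|d\|-\|\pi\|)^2\le(1+s^2)\|\zeta\|^2+2\|\pi\|\|\zeta\|+\|\pi\|^2\le\big(\sqrt{1+s^2}\,\|\zeta\|+\|\pi\|\big)^2.\qquad\square$$

**Algorithm 3.1.** [9] *Multi-inertial forward-backward-forward algorithm*

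**Initialization.** Choose $\alpha_1>0$, $\mu\in(0,1)$, $b\in\mathbb N$, real numbers $\theta_{k,n}$, numbers $\beta_n\ge0$, and points $u_{1-b},\dots,u_1\in\mathcal H$.

**Step 1.** Compute
$$z_n=u_n+\sum_{k=1}^b\theta_{k,n}(u_{n-k+1}-u_{n-k}),\qquad w_n=(I+\alpha_n\mathcal G)^{-1}(z_n-\alpha_n\mathcal Fz_n).$$

**Step 2.** Compute
$$u_{n+1}=w_n-\alpha_n(\mathcal Fw_n-\mathcal Fz_n),\qquad\alpha_{n+1}=\min\Big\{\frac{\mu\|z_n-w_n\|}{\|\mathcal Fz_n-\mathcal Fw_n\|},\ \alpha_n+\beta_n\Big\},$$
where the quotient is $+\infty$ if its denominator vanishes. Increase $n$ and return to Step 1.

**Remark 3.1.** We allow negative $\theta_{k,n}$, and we omit the stopping test $z_n=w_n$ of [9] so that all sequences are infinite. By induction, $\alpha_n\ge\underline\alpha:=\min\{\alpha_1,\mu/L\}$.

For the rest of this section assume (A). Choose $\theta_k>\bar\theta_k$ and $\bar\mu\in(\mu,1)$ such that (A) still holds with $\theta_k,\bar\mu$ in place of $\bar\theta_k,\mu$. This inequality forces $\Theta:=\sum_k\theta_k<1$. Choose $n_0\ge1$ with $|\theta_{k,n}|\le\theta_k$ for $n\ge n_0$. For such $n$, put
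$$d_n=z_n-w_n,\qquad e_n=\alpha_n(\mathcal Fz_n-\mathcal Fw_n),\qquad v_n=d_n-e_n=z_n-u_{n+1}.$$
Then $v_n\in\alpha_nTw_n$, so the iteration is an inexact proximal step for $T$, as observed by Solodov and Svaiter [15]. Define
$$s_n=\max\Big\{1,\frac{\|e_n\|}{\bar\mu\|d_n\|}\Big\},\qquad\Gamma_n=(s_n^2-1)\|d_n\|^2,\qquad\rho=\sqrt{\bar\mu/\mu},\qquad\omega=\frac2{1+\bar\mu^2},$$
with $s_n=1$ if $d_n=0$. The step size rule shows that
$$s_n>1\ \Longrightarrow\ s_n\alpha_{n+1}\le\alpha_n/\rho^2.\tag{3.5}$$

We next remove the inertia by a change of variables. For $b=1$, the weights $t_n$ below are of the kind used by Attouch and Cabot [2].

For bookkeeping only, set $\theta_{k,n}=0$ and $v_n=u_n-u_{n+1}$ when $1-b\le n<n_0$, and set $v_n=0$ when $n<1-b$. Let $h_{n,j}=0$ for $n<j$, $h_{j,j}=1$, and $h_{n,j}=\sum_k\theta_{k,n}h_{n-k,j}$ for $n>j$. Then
$$u_{n+1}-u_n=-\sum_{j\le n}h_{n,j}v_j.$$
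Define $h_i$ by $\sum_{i\ge0}h_i\lambda^i=(1-\sum_k\theta_k\lambda^k)^{-1}$, and fix $\kappa\in(0,1)$ with $\sum_k\theta_k\kappa^{-k}\le1$. Induction gives $|h_{j+i,j}|\le h_i\le\kappa^i$. Put
$$t=\sum_{i\ge0}h_i=\frac1{1-\Theta},\qquad K_i=\sum_{j>i}h_j,\qquad K=\sum_{i\ge1}K_i=t^2\sum_kk\theta_k-t+1.$$
Since $t+2K-1=t^2\big(\sum_k(2k-1)\theta_k+\Theta^2\big)$, our choice of $\theta_k$ and $\bar\mu$ means that
$$\eta:=\omega-t-2K>0.$$
The numbers $t_j=\sum_{n\ge j}h_{n,j}$ therefore satisfy $2K<2-t\le t_j\le t$. With $\eta_0=(2-t)\eta$, define
$$x_n=u_{1-b}-\sum_{j<n}t_jv_j,\qquad M_n=\sum_{i\ge1}\Big(t\sum_{j\ge i}K_j+\eta_0\kappa^i\Big)\|v_{n-i}\|^2,$$
$$\Phi_n(y)=\|x_n-y\|^2+M_n,\qquad J_n=J_{t_n\alpha_nT}.$$

From now on, iteration indices are at least $n_0$. The letter $C$ denotes positive constants that depend only on $\mu,\bar\mu,\theta_k,\kappa$ and $\underline\alpha$.

We have $z_n-u_n=-\sum_{j<n}h_{n,j}v_j$ and $z_n-x_n=\sum_{j<n}\big(\sum_{i>n}h_{i,j}\big)v_j$. The Cauchy–Schwarz inequality gives
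$$\|z_n-u_n\|^2\le CM_n,\qquad\|z_n-x_n\|^2\le K\sum_{i\ge1}K_i\|v_{n-i}\|^2\le\frac KtM_n,\tag{3.6}$$
and consequently
$$\|z_n-y\|^2\le\frac{t+K}t\,\Phi_n(y)\qquad(y\in\mathcal H).\tag{3.7}$$

**Lemma 3.6.** *There is $\delta>0$ such that, for all $n\ge n_0$, $y\in\mathcal H$ and $y'=J_ny$,*
$$\begin{aligned}\Phi_{n+1}(y')\le{}&\Phi_n(y)-\delta(\|v_n\|^2+M_n)-2\langle t_nv_n-(y-y'),w_n-y'\rangle\\&+\frac t{t+K}\Gamma_n+2\|y-y'\|\|x_n-w_n\|.\end{aligned}\tag{3.8}$$
*The inner product in (3.8) is nonnegative.*

*Proof.* The last claim holds because $t_nv_n\in t_n\alpha_nTw_n$ and $y-y'\in t_n\alpha_nTy'$. Expanding $x_{n+1}=x_n-t_nv_n$, we obtain
$$\begin{aligned}\|x_{n+1}-y'\|^2={}&\|x_n-y\|^2-2\langle t_nv_n-(y-y'),w_n-y'\rangle+2\langle y-y',x_n-w_n\rangle\\&-\|y-y'\|^2+t_n^2\|v_n\|^2-2t_n\langle v_n,x_n-w_n\rangle.\end{aligned}$$
Monotonicity of $\mathcal F$ gives $\langle e_n,d_n\rangle\ge0$. Since $2-\omega=\omega\bar\mu^2$,
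$$2\langle v_n,d_n\rangle-\omega\|v_n\|^2=\omega\bar\mu^2\|d_n\|^2+2(\omega-1)\langle e_n,d_n\rangle-\omega\|e_n\|^2\ge-\omega\bar\mu^2\Gamma_n.$$
Here $\omega\bar\mu^2\le1/(t+K)$, because $t+K\le\omega$ and $\omega\bar\mu\le1$. By (3.6) and the definition of $M_n$,
$$2|\langle v_n,x_n-z_n\rangle|\le K\|v_n\|^2+\sum_{i\ge1}K_i\|v_{n-i}\|^2,$$
$$M_{n+1}-M_n=(tK+\eta_0\kappa)\|v_n\|^2-\sum_{i\ge1}\big(tK_i+\eta_0(1-\kappa)\kappa^i\big)\|v_{n-i}\|^2.$$
Moreover,
$$t_n(\omega-t_n-K)-tK=t_n\eta+(t-t_n)(t_n-K)\ge\eta_0.$$
Together these relations give
$$t_n^2\|v_n\|^2-2t_n\langle v_n,x_n-w_n\rangle+M_{n+1}-M_n\le\frac t{t+K}\Gamma_n-\eta_0(1-\kappa)\sum_{i\ge0}\kappa^i\|v_{n-i}\|^2.$$
The coefficients in $M_n$ are at most $C\kappa^i$, so (3.8) follows. □

**Lemma 3.7.** *If $\sum_n\Gamma_n<\infty$, then $\{u_n\}$ converges weakly to a point of $\Omega$, and $\sum_n\operatorname{dist}(0,Tw_n)^2<\infty$.*

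*Proof.* Let $x^*\in\Omega$, so that $J_nx^*=x^*$. By (3.8) and Lemma 2.2, $\Phi_n(x^*)$ converges and $\sum(\|v_n\|^2+M_n)<\infty$. By (3.6), $x_n-u_n\to0$ and $z_n-u_n\to0$. Thus $\|u_n-x^*\|$ converges.

From $\|d_n\|\le\|v_n\|+\bar\mu s_n\|d_n\|$ we get $(1-\bar\mu)\|d_n\|\le\|v_n\|+\sqrt{\Gamma_n}$. Hence $w_n-u_n\to0$. The vectors $v_n/\alpha_n\in Tw_n$ are square-summable, so every weak cluster point of $\{u_n\}$ lies in $\Omega$ by Lemma 2.1. Lemma 2.3 completes the proof. □

**Theorem 3.1.** *Let $\{u_n\}$ be generated by Algorithm 3.1 for problem (1.1). If (A) holds and $\sum\beta_n<\infty$, then $\{u_n\}$ converges weakly to a point of $\Omega$, and $\sum_n\operatorname{dist}(0,Tw_n)^2<\infty$.*

*Proof.* By Lemma 2.2 and Remark 3.1, $\{\alpha_n\}$ has a positive limit. By (3.5), $s_n=1$ for all large $n$. Apply Lemma 3.7. □

When $\sum\beta_n=\infty$, the step sizes may be unbounded, and $s_n>1$ may occur infinitely often. For the rest of this section the problem is quadratic, so $T=\partial\varphi$ with $\varphi=f+g$.

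**Lemma 3.8.** *Let $p\in Ty$, $D=\sqrt{\Phi_n(y)}$ and $P=\alpha_n\|p\|$. Then*
$$\Gamma_n\le Cs_n^4(D+P)^2,\qquad\sqrt{\Phi_{n+1}(J_ny)}\le s_n^2(D+CP).$$

*Proof.* We have $d_n-\alpha_n\mathcal Fz_n\in\alpha_n\mathcal Gw_n$ and $p-\mathcal Fy\in\mathcal Gy$. By monotonicity of $\mathcal G$, Lemma 3.5 applies with $A=\alpha_n\mathcal Q$, $d=d_n$, $\zeta=z_n-y$, $\pi=\alpha_np$ and $s=s_n$. With (3.7) it gives
$$\|d_n\|^2\le\frac{t+K}t(1+s_n^2)(D+2P)^2.$$
This proves the first estimate. With (3.6) it also gives $\|x_n-w_n\|\le Cs_n(D+P)$. Since $\|y-J_ny\|\le2P$, inequality (3.8) yields
$$\Phi_{n+1}(J_ny)\le D^2+(s_n^4-1)(D+2P)^2+Cs_nP(D+P)\le s_n^4(D+CP)^2.\qquad\square$$

For $\alpha>0$, call an interval of indices $[m,n)$ *$\alpha$-regular* if $s_i=1$ and $\alpha/\rho\le\alpha_i\le\rho\alpha$ for all $i\in[m,n)$. Put $r_i^2=\|d_i\|^2+M_i$. On such an interval, $\alpha/C\le t_i\alpha_i\le C\alpha$ and $(1-\bar\mu)\|d_i\|\le\|v_i\|\le2\|d_i\|$. With (3.6) this gives
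$$\sqrt{\Phi_i(w_i)}+\alpha\|v_i/\alpha_i\|\le Cr_i.\tag{3.9}$$

We compare the algorithm with exact *proximal trajectories* $y_{i+1}=J_iy_i$. On an $\alpha$-regular interval, (3.8), (3.9) and Young's inequality give
$$\Phi_n(y_n)+C^{-1}\sum_{i=m}^{n-1}r_i^2\le\Phi_m(y_m)+C\sum_{i=m}^{n-1}\|y_i-y_{i+1}\|^2.\tag{3.10}$$
If $p\in Ty_m$, Lemma 2.1 provides $p_i\in Ty_i$ such that
$$\|p_i\|\le\|p\|\quad(m\le i\le n),\qquad\|y_i-y_{i+1}\|\le C\alpha\|p\|\quad(m\le i<n).\tag{3.11}$$

**Lemma 3.9.** *Let $[m,n)$ be $\alpha$-regular, $l=n-m\ge1$ and $r=\min_{m\le j<n}r_j$. Then*

(i) $r^2\le C\big(\Phi_m(x^*)-\Phi_n(x^*)\big)/l^2$ *for every* $x^*\in\Omega$;

(ii) $r\le C\big(\sqrt{\Phi_m(y)}/l+\alpha\|p\|\big)$ *whenever* $p\in Ty$.

*Proof.* Fix $j\in[m,n)$, and let $\{\hat y_i\}$ be the proximal trajectory with $\hat y_j=w_j$. By (3.9), (3.10) and Lemma 2.4(i),
$$S_j:=\sum_{i=j}^{n-1}r_i^2\le Cr_j^2+C\alpha\big(\varphi(w_j)-\varphi(\hat y_n)\big).\tag{3.12}$$

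(i) We have $\varphi(\hat y_n)\ge\varphi(x^*)$ and $\alpha_j(\varphi(w_j)-\varphi(x^*))\le\langle v_j,w_j-x^*\rangle$. Thus (3.8) and (3.12) give $S_j\le C(\Phi_j(x^*)-\Phi_{j+1}(x^*))$. Sum over $j$ and use $S_j\ge(n-j)r^2$.

(ii) Put $B=\sqrt{\Phi_m(y)}+l\alpha\|p\|$, and let $\{y_i\}$ be the proximal trajectory with $y_m=y$. By (3.9)–(3.11), each of $r_j$, $\|w_j-y_j\|$ and $\|y_n-y_j\|$ is at most $CB$. Nonexpansiveness gives $\|\hat y_n-y_n\|\le\|w_j-y_j\|$, and so $\|\hat y_n-w_j\|\le CB$. The subgradient inequality at $w_j$ now turns (3.12) into $S_j\le CBr_j$.

We may assume $l\ge2$ and $r>0$. For $m\le j<n-1$,
$$\frac1{S_{j+1}}-\frac1{S_j}\ge\frac{r_j^2}{S_j^2}\ge\frac1{(CB)^2}.$$
With $h=\lfloor l/2\rfloor$, it follows that $hr^2\le S_{m+h}\le(CB)^2/h$. □

For $l\in\mathbb N$, define
$$V_l(n,\alpha)=\inf\big\{l^{-3/4}\sqrt{\Phi_n(y)}+\alpha\|p\|:\ y\in\mathcal H,\ p\in Ty\big\}.$$
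This quantity is nonincreasing in $l$ and nondecreasing in $\alpha$, while $V_l(n,\alpha)/\alpha$ is nonincreasing in $\alpha$. For large $l$ it is almost nonincreasing along regular intervals of any length.

**Lemma 3.10.** *If $[m,n)$ is $\alpha$-regular, then $V_l(n,\alpha)\le\exp(Cl^{-1/4})\,V_l(m,\alpha)$ for every $l\in\mathbb N$.*

*Proof.* If $n-m\le2l$, then (3.10) and (3.11) give
$$V_l(n,\alpha)\le(1+Cl^{-1/4})V_l(m,\alpha).\tag{3.13}$$

Suppose that $n-m>2l$, and put $m'=n-2l$. Let $p\in Ty$, $D=\sqrt{\Phi_{m'}(y)}$ and $P=\alpha\|p\|$. Lemma 3.9(ii) gives $j\in[m',m'+l)$ with $r_j\le C(D/l+P)$. By (3.9)–(3.11), the proximal trajectory with $y_{m'}=y$ satisfies
$$\|w_j-y_j\|\le C(D+\sqrt l\,P),\qquad\alpha\|p_j\|\le P.$$

Start a second trajectory at $\hat y_j=w_j$, and note that $l<n-j\le2l$. Apply (3.9)–(3.11) to it, and apply Lemma 2.4(ii) with the pair $(y_j,p_j)$. We obtain $\hat p_n\in T\hat y_n$ and
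$$\sqrt{\Phi_n(\hat y_n)}\le C\sqrt l\,r_j\le C\Big(\frac D{\sqrt l}+\sqrt l\,P\Big),\qquad\alpha\|\hat p_n\|\le P+\frac{C(D+\sqrt l\,P)}l.$$
Hence $V_l(n,\alpha)\le P+Cl^{-1/4}\big(P+(2l)^{-3/4}D\big)$. Taking the infimum over $(y,p)$ gives
$$V_l(n,\alpha)\le(1+Cl^{-1/4})V_{2l}(n-2l,\alpha).$$
Repeat this step with $2l,4l,\dots$ until (3.13) applies. The claim follows from $V_{2^il}\le V_l$ and $\sum_{i\ge0}(2^il)^{-1/4}\le Cl^{-1/4}$. □

**Theorem 3.2.** *Let $\{u_n\}$ be generated by Algorithm 3.1 for a quadratic problem (1.2) that has a minimizer. If (A) and (B) hold, then $\{u_n\}$ converges weakly to a minimizer, and $\sum_n\operatorname{dist}(0,Tw_n)^2<\infty$. Condition (B) holds, in particular, if $\sum\beta_n^2<\infty$ or if $\beta_n=o(n^{-1/2})$.*

*Proof.* The last sentence follows from the Cauchy–Schwarz inequality and from $\sum_{n=m}^{m+l-1}n^{-1/2}\le2\sqrt l$. For the rest, it suffices to show that $\sum\Gamma_n<\infty$.

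If $\alpha_n\le\rho\alpha$, Lemmas 2.1 and 3.8 give $V_l(n+1,\alpha)\le(1+Cl^{-3/4})s_n^2V_l(n,\alpha)$. By Lemmas 3.8 and 3.10, we can therefore fix a large $l$, on which $C$ may now depend, with the following property. Writing $V=V_l$, whenever $[m,n)$ is $\alpha$-regular and $\alpha_n\le\rho\alpha$,
$$V(n+1,\alpha)\le\rho s_n^2V(m,\alpha),\qquad\Gamma_n\le Cs_n^4V(m,\alpha)^2.\tag{3.14}$$

Fix $x^*\in\Omega$, and let $\varepsilon\in(0,1)$ be chosen later. By (B), there is $m_0\ge n_0$ such that $\sum_{n\in I}\beta_n\le\varepsilon\sqrt{|I|}$ for every finite interval $I\subset[m_0,\infty)$. The constants below do not depend on $\varepsilon$ or $m_0$.

Given $m_i$, put $a_i=\alpha_{m_i}$, and let $m_{i+1}$ be the first $n>m_i$ with $\alpha_n\notin[a_i/\rho,\rho a_i]$. If $m_i\le n<m_{i+1}$ and $s_n>1$, then (3.5) gives $s_n\alpha_{n+1}\le a_i/\rho$. In that event $n+1=m_{i+1}$ and $a_{i+1}<a_i/\rho$. So if some $m_{i+1}$ is infinite, then $\Gamma_n=0$ eventually and we are done. Otherwise put
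$$Z_i=a_i^2\,V(m_i,a_i).$$

*Case 1: $a_{i+1}<a_i/\rho$.* Let $n=m_{i+1}-1$. The interval $[m_i,n)$ is $a_i$-regular, and $s_na_{i+1}\le a_i/\rho$. By (3.14) and $a_{i+1}\ge\underline\alpha$,
$$Z_{i+1}\le a_{i+1}^2\,\rho s_n^2\,V(m_i,a_i)\le Z_i/\rho,\qquad\Gamma_n\le CZ_i^2.\tag{3.15}$$
In this case set $E_i=0$.

*Case 2: $a_{i+1}>\rho a_i$.* The whole interval $[m_i,m_{i+1})$ is $a_i$-regular. Let $l_i$ be its length, and set $E_i=\Phi_{m_i}(x^*)-\Phi_{m_{i+1}}(x^*)\ge0$. The step size rule gives
$$(1-1/\rho)a_{i+1}\le a_{i+1}-a_i\le\varepsilon\sqrt{l_i},\qquad a_{i+1}\le\rho a_i+1\le Ca_i.$$
By Lemma 3.9(i), some $j$ in this interval has $r_j\le C\sqrt{E_i}/l_i$. Lemma 3.10 and (3.9) yield
$$V(m_{i+1},a_{i+1})\le CV(m_{i+1},a_i)\le CV(j,a_i)\le Cr_j.$$
Consequently $Z_{i+1}\le C\varepsilon^2\sqrt{E_i}$.

In both cases $Z_{i+1}^2\le\rho^{-2}Z_i^2+C\varepsilon^4E_i$. By (3.8) and (3.15), $\Phi_n(x^*)$ increases by at most $CZ_i^2$ over an interval of Case 1. Hence, for every $N$,
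$$(1-\rho^{-2})\sum_{i=0}^NZ_i^2\le Z_0^2+C\varepsilon^4\sum_{i=0}^NE_i,\qquad\sum_{i=0}^NE_i\le\Phi_{m_0}(x^*)+C\sum_{i=0}^NZ_i^2.$$
For sufficiently small $\varepsilon$, these inequalities imply $\sum Z_i^2<\infty$. Then $\sum\Gamma_n<\infty$ by (3.15), and Lemma 3.7 applies. □

**Contributions.** Under (1.4) all $\bar\theta_k$ vanish, so Theorem 3.1 contains the convergence statement of [9, Theorem 3.1]. It also admits persistent inertia with no assumption of sign, monotonicity or convergence. For example, when $b=3$ and $\mu=1/2$, any choice $\theta_{k,n}\in[-0.04,0.04]$ is allowed. For $b=1$, condition (A) is weaker than (1.3); see also [11] for that case. On quadratic problems, Theorem 3.2 extends the admissible increments $\beta_n=n^{-\gamma}$ from $\gamma>1$ to $\gamma>1/2$.

## 4. EXAMPLES OF DIVERGENCE

We now show that both theorems are sharp. Auxiliary notation in this section is independent of Section 3.

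**Theorem 4.3.** *Let $\mu\in(0,1)$, and let $\bar\theta_1,\dots,\bar\theta_b\ge0$ violate (A). Then there are a problem (1.1) with $\Omega=\{0\}$, starting points, and parameters $\theta_{k,n}\ge0$ with $\limsup_n\theta_{k,n}\le\bar\theta_k$, for which Algorithm 3.1 with $\alpha_1=1$ and $\beta_n=0$ generates an unbounded sequence.*

*Proof.* First let $\theta_{k,n}=\theta_k\ge0$ be constants with $\Theta=\sum\theta_k<1$ that satisfy the strict reverse of (A). Put $S=\sum_k(2k-1)\theta_k+\Theta^2$. On $\mathbb C\cong\mathbb R^2$, take $\mathcal Fu=\mathrm i\mu u$ and $\mathcal Gu=\mathrm i(\lambda-\mu)u$ with $\lambda\in(0,1)$. Then $\alpha_n=1$ and $u_{n+1}=R(\lambda)z_n$, where
$$R(\lambda)=1-\frac{\mathrm i\lambda(1-\mathrm i\mu)}{1-\mathrm i\mu+\mathrm i\lambda},\qquad\log R(\lambda)=-\mathrm i\lambda+\Big(\frac12-\frac1{1-\mathrm i\mu}\Big)\lambda^2+O(\lambda^3).$$
For small $\zeta\in\mathbb C$, the sequence $u_n=e^{n\zeta}$ solves the recursion if
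$$\log R(\lambda)=\zeta-\log\Big(1+\sum_k\theta_k\big(e^{(1-k)\zeta}-e^{-k\zeta}\big)\Big)=(1-\Theta)\zeta+\frac S2\zeta^2+O(\zeta^3).$$
The implicit function theorem gives a solution $\zeta=-\mathrm i\lambda/(1-\Theta)+O(\lambda^2)$. Taking real parts, we find
$$(1-\Theta)\operatorname{Re}\zeta=\frac{\lambda^2}2\Big(\frac S{(1-\Theta)^2}-\frac{1-\mu^2}{1+\mu^2}\Big)+O(\lambda^3).$$
This is positive for small $\lambda$, and then $|u_n|\to\infty$.

If the $\bar\theta_k$ satisfy the strict reverse of (A) and $\bar\Theta<1$, take $\theta_k=\bar\theta_k$. If $\bar\Theta\ge1$, scale them down until their sum is slightly less than $1$.

It remains to treat equality in (A), in which case $0<\bar\Theta<1/3$. After discarding trailing zeros, assume $\bar\theta_b>0$. On the $j$-th of a sequence of consecutive time intervals, use the constants $(1+1/j)\bar\theta_k$, and choose $\lambda_j$ for them as above. Let $\mathcal H$ be the orthogonal sum of the corresponding planes.

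The recursion in each plane can be solved backwards, since $R(\lambda_j)\theta_{b,n}\ne0$. So, once the first $j-1$ intervals are fixed, plane $j$ has initial data of norm at most $2^{-j}$ whose orbit follows a nonzero multiple of the growing solution during interval $j$. End this interval when that orbit has modulus greater than $j$. □

**Theorem 4.4.** *Let $\mu\in(0,1)$, $\alpha_1>0$ and $\theta_{k,n}=0$. Let $\{\beta_n\}$ be nonincreasing with $\limsup_n\sqrt n\,\beta_n>0$. Then there are a quadratic problem (1.2) on $\ell^2$ that has a minimizer, and a starting point, for which Algorithm 3.1 generates an unbounded sequence.*

*Proof.* Put
$$\varrho=\max\{1-\alpha+\alpha^2:\ \mu\le\alpha\le(1+\mu)/2\}\in[3/4,1),\qquad c=(1-\mu)(1-\varrho)/4,$$
and fix $k\in\mathbb N$ with $288(k+1)^2\varrho^k\le c^2\mu^2(1-\mu)^2$.

Multiplying $f$ and $g$ by $\lambda>0$ has the same effect on $\{u_n\}$ as multiplying $\alpha_1$ and all $\beta_n$ by $\lambda$. Since $\sum_{n\le N}\beta_n\ge N\beta_N$, we may therefore assume
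$$(k+2)\lim_n\beta_n<\frac c2,\qquad\limsup_N\frac1N\Big(\sum_{n<N}\beta_n\Big)^2>\frac{40}{c\mu^2}.\tag{4.16}$$
Indeed, take $\lambda$ large if $\beta_n\to0$, and small otherwise.

Let $\{\mathbf x_j\}_{j\ge0}\cup\{\mathbf y_j\}_{j\ge1}$ be an orthonormal basis, $f(u)=\frac12\sum_j\langle u,\mathbf y_j\rangle^2$, and $u_1=\mathbf x_0$. We prescribe vectors $q_n$ and run the algorithm with $w_n=u_n-\alpha_n(\nabla f(u_n)+q_n)$. Afterwards we construct $g$ with $q_n\in\partial g(w_n)$.

The $\mathbf x$-coordinates of both $w_n$ and $u_{n+1}$ are those of $u_n-\alpha_nq_n$. If $y$ and $\tau$ are corresponding $\mathbf y$-coordinates of $u_n$ and $q_n$, then those of $w_n$ and $u_{n+1}$ are
$$w=(1-\alpha_n)y-\alpha_n\tau\qquad\text{and}\qquad\alpha_ny+(1-\alpha_n)w.\tag{4.17}$$
The quotient in the step size rule is always at least $\mu$.

Time is divided into cycles $j=0,1,\dots$. Cycle $0$ consists of a growth phase. Each later cycle consists of a transfer phase followed by a growth phase.

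*Growth phase.* Suppose that $u_m=R\mathbf x_j$ with $R>0$. For $N>m$, put $\alpha=\alpha_m+\sum_{n=m}^{N-1}\beta_n$ and prescribe
$$q_n=3\delta\mathbf x_j\quad(m\le n<N),\qquad q_N=2\delta\mathbf x_j+\frac\delta\alpha\mathbf y_{j+1},\qquad q_{N+1}=\delta\mathbf x_j,$$
where $\delta>0$ is specified below. By (4.16), we can choose $N$ so that $\alpha^2/N\ge40/(c\mu^2)$, $(k+2)\beta_N\le c/2$, and $\alpha$ is as large as is needed below. The required size depends only on $\mu$ and $k$.

The quotient in the step size rule is infinite for $m\le n<N$, so $\alpha_N=\alpha$. By (4.17), the $\mathbf y_{j+1}$-coordinates of $w_N$ and $u_{N+1}$ are $-\delta$ and $(\alpha-1)\delta$. It follows that
$$\alpha':=\alpha_{N+1}=\min\big\{\alpha+\beta_N,\ \mu\sqrt{4\alpha^2+1}\big\}\in[\mu\alpha,3\alpha],$$
$$\alpha_{N+2}=\mu\sqrt{1+(\alpha-1)^{-2}}\in[\mu,\mu+c/2].$$
The $\mathbf y_{j+1}$-coordinate of $w_{N+1}$ is negative.

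These step sizes do not depend on $\delta$. Choose $\delta$ so that the $\mathbf x_j$-coordinate of $w_{N+1}$ is $0$. Then $R/(5N\alpha)\le\delta\le R/\alpha$, and $u_{N+2}=Y\mathbf y_{j+1}$ with
$$Y=(1-\alpha'+\alpha'^2)(\alpha-1)\delta\ge\tfrac12\mu^2\alpha^3\delta\ge4R/c.\tag{4.18}$$

*Transfer phase.* Suppose that the preceding growth phase ends with $u_m=Y\mathbf y_j$. Put $K=m+k+1$, $\zeta=cY$ and $\sigma=\zeta/(6(k+1))$, and prescribe
$$q_m=\frac\zeta{\alpha_m}(\mathbf y_j-\mathbf x_j),\qquad q_n=3\sigma\mathbf x_j\quad(m<n<K),$$
$$q_K=2\sigma\mathbf x_j+\tau\mathbf y_j,\qquad q_{K+1}=\sigma\mathbf x_j.$$
Throughout this phase $\mu\le\alpha_n\le\mu+c\le(1+\mu)/2$.

Let $\eta_n$ denote the $\mathbf y_j$-coordinate of $w_n$. By (4.17),
$$\eta_m=(1-\alpha_m)Y-\zeta,\qquad0<\eta_n\le(1-\mu)\varrho Y\le\eta_m-2\zeta\quad(m<n<K).\tag{4.19}$$
The $\mathbf y_j$-coordinate $y$ of $u_K$ lies in $(0,\varrho^kY]$. Take
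$$\tau=y\Big(\frac{1-\alpha_K}{\alpha_K}+\frac1{1-\alpha_K}\Big)>0.$$
Then $\eta_K=-\alpha_Ky/(1-\alpha_K)$, and the $\mathbf y_j$-coordinate of $u_{K+1}$ vanishes. Thus $\eta_n\le0$ for all $n\notin[m,K)$. By the choice of $k$,
$$\tau(Y-\eta_K)\le\frac{4\varrho^kY^2}{\mu(1-\mu)^2}\le\frac{\mu\sigma^2}2.\tag{4.20}$$

The $\mathbf x_j$-coordinate of $w_m$ is $\zeta$, and it then decreases by at most $3(k+1)\sigma=\zeta/2$ during this phase. So $u_{K+2}=R'\mathbf x_j$ with $\zeta/2\le R'\le\zeta$, and a growth phase begins. In it we have $3\delta\le\sigma$, because $\alpha$ is large. By (4.18), $R'\ge2R$. Hence $\{u_n\}$ is unbounded.

*Construction of $g$.* During cycle $j$, the $\mathbf x_j$-coordinates $X_n$ of $w_n$ decrease strictly to $0$. Outside cycle $j$ they vanish. Assign to the node $X_n$ the slope $\langle q_n,\mathbf x_j\rangle$, except at the first step of a transfer phase, where we assign $3\sigma$. These slopes are positive and nonincreasing in $n$.

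Interpolate them linearly between the nodes and extend by constants. This gives the derivative of a convex function $\psi_j$ with $\psi_j(0)=0$. For $n$ in cycle $j$, put
$$\gamma_n=\psi_j(X_n)\ge0,\qquad\ell_n(u)=\gamma_n+\langle q_n,u-w_n\rangle.$$
Also put $w_0=0$ and $\gamma_0=0$. We claim that
$$\ell_n(w_i)\le\gamma_i\qquad(n\ge1,\ i\ge0,\ i\ne n).\tag{4.21}$$

Let $n$ belong to cycle $j$. The number $X=\langle w_i,\mathbf x_j\rangle$ is a node of $\psi_j$, and $\psi_j(X)\le\gamma_i$. The gap between $\psi_j$ and its tangent at $X_n$ grows with the distance from $X_n$ on each side. At a neighbouring node, it equals half the product of the distance and the change of slope. There are four cases.

(a) If $q_n$ is a multiple of $\mathbf x_j$, then $\ell_n(w_i)$ is the value of this tangent at $X$. So (4.21) holds.

(b) If $n=m$ starts a transfer phase, then (4.19) and $X\ge0$ give $\ell_m(w_i)\le3\sigma\zeta-\zeta^2/\alpha_m\le0$.

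(c) If $n=K$, the gap at $X$ is at least $\mu\sigma^2/2$. By (4.20), it absorbs the additional term $\tau(\eta_i-\eta_K)$.

(d) If $n=N$, the gap at $X$ is at least $\mu\alpha\delta^2/2\ge\delta^2/\alpha$. Hence
$$\ell_N(w_i)\le\psi_j(X)+\frac\delta\alpha\langle w_i,\mathbf y_{j+1}\rangle.$$
The last term is positive only when $i\in[m,K)$ in the next transfer phase. Then $X=0$ and, in the notation of that phase,
$$\ell_N(w_i)\le\frac{\delta Y}\alpha\le\frac{Y^2}\alpha,\qquad\gamma_i\ge\sigma(X_K-X_{K+1})\ge\mu\sigma^2=\frac{\mu c^2Y^2}{36(k+1)^2}.$$
Since $\alpha$ is large, (4.21) holds.

Finally, let $g=\max\{0,\sup_n\ell_n\}$. This function is convex and lower semicontinuous. By (4.21), $g(0)=0$ and $g(w_n)=\ell_n(w_n)$. Hence $q_n\in\partial g(w_n)$, and $\{u_n\}$ is the sequence generated by Algorithm 3.1. Since $f,g\ge0$, the origin minimizes $f+g$. □

Theorems 3.2 and 4.4 give the following characterization.

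**Corollary 4.1.** *Let $\mu\in(0,1)$ and $\alpha_1>0$, and let $\{\beta_n\}$ be nonincreasing. Algorithm 3.1 converges weakly to a minimizer for all solvable quadratic problems (1.2) in Hilbert spaces, all starting points and all inertial parameters satisfying (A), if and only if $\sqrt n\,\beta_n\to0$.*

## 5. CONCLUSIONS

For monotone inclusions with summable step size increments, (A) describes exactly which asymptotic bounds on the inertial parameters guarantee weak convergence, for every number of inertial terms. For a convex quadratic plus a convex function, the increments need not be summable either, and $\beta_n=o(n^{-1/2})$ is the exact condition among nonincreasing sequences. The second result uses both the quadratic form of $f$ and the fact that $\mathcal G$ is a subdifferential, and we do not claim it for the general problem (1.1). The example in Theorem 4.4 is infinite-dimensional, so it leaves open the threshold in a fixed finite dimension.
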